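\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\ve{\varepsilon}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}
\title{A short proof of the discrepancy principle for DSM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle\thispagestyle{empty}

\begin{abstract}
Suppose that $A$ is a bounded linear operator in a Hilbert space,
$Ay=f\neq0$, $y\perp N(A)$, and $\|f_\delta-f\|\le\delta$. Let
$a(t)>0$, $a(t)\searrow0$, $\dot a/a\to0$, and $c>1$. Ramm's discrepancy
principle stops the solution of
\[
 \dot u_\delta=-u_\delta+(A^*A+a(t)I)^{-1}A^*f_\delta,\qquad u_\delta(0)=u_0,
\]
at a root of the equation
\[
 G_\delta(t):=\int_0^te^{-(t-s)}a(s)\|(AA^*+a(s)I)^{-1}f_\delta\|\,ds=c\delta .
\]
We derive its convergence from the single inequality
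\[
 G_\delta(t)^2+a(t)\|u_\delta(t)-y\|^2\le\delta^2+a(t)\ve(t),
\]
where $\ve(t)\to0$ as $t\to\infty$ and $\ve$ does not depend on $\delta$.
The uniqueness claim of the original theorem needs a correction: for small
$\delta$ there are exactly two roots. The larger one, $t_\delta$, satisfies
$t_\delta\to\infty$, $u_\delta(t_\delta)\to y$ and
$\delta/\sqrt{a(t_\delta)}\to0$ as $\delta\to0$.

Ramm's second principle, which uses the discrepancy without averaging, is
also justified, with no condition on $\dot a$.
\end{abstract}

\section{Introduction.}\label{S:1}
Consider a solvable equation
\be\label{e1} Au=f, \ee
where $A$ is a bounded linear operator in a real or complex Hilbert space
$H$. Its solution of minimal norm, $y$, is orthogonal to the null-space
$N(A)$. The problem is to recover $y$ from data $f_\delta$ with
$\|f_\delta-f\|\le\delta$, with an error that vanishes as $\delta\to0$.
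The classical methods for this problem are described in \cite{EHN}, \cite{M}.

Put $T:=A^*A$, $Q:=AA^*$, $T_a:=T+aI$, $Q_a:=Q+aI$. The version of the
dynamical systems method (DSM) treated by Ramm in \cite{R1} is the Cauchy
problem
\be\label{e2}
 \dot u_\delta(t)=-u_\delta(t)+T_{a(t)}^{-1}A^*f_\delta,\qquad u_\delta(0)=u_0,
\ee
with a fixed $u_0\in H$ and a differentiable function $a$ on $[0,\infty)$
such that
\be\label{e3}
 a(t)>0,\qquad a(t)\searrow0,\qquad \frac{\dot a(t)}{a(t)}\to0
 \qquad\hbox{as }t\to\infty .
\ee
His discrepancy principle takes the stopping time from the equation
\be\label{e4}
 G_\delta(t):=\int_0^te^{-(t-s)}h_\delta(s)\,ds=c\delta,\qquad
 h_\delta(s):=a(s)\|Q_{a(s)}^{-1}f_\delta\| .
\ee
In \cite{R1} it is assumed that $1<c<2$ and $\|f_\delta\|>c\delta$, which
forces $f\ne0$. Related stopping rules are studied in \cite{R2}, \cite{R3},
\cite{IR}.

We prove the main theorem of \cite{R1} in the following form.

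\begin{theorem}\label{T:1}
Let \eqref{e3} hold, $f\neq0$ and $c>1$. For all sufficiently small
$\delta>0$, equation \eqref{e4} has exactly two roots $t'_\delta<t_\delta$,
and $t_\delta$ is the unique root at which $\dot G_\delta<0$. As
$\delta\to0$, one has $t'_\delta\to0$, $t_\delta\to\infty$, and
\be\label{e5}
 \|u_\delta(t_\delta)-y\|\to0,\qquad \frac{\delta}{\sqrt{a(t_\delta)}}\to0 .
\ee
\end{theorem}

\begin{remark}\label{R:1}
Theorem 1 of \cite{R1} asserts that \eqref{e4} has only one root. Taken
literally this is false, because $G_\delta(0)=0$ and $G_\delta$ must rise
through the level $c\delta$ before it can fall through it. The root with the
properties claimed in \cite{R1} is $t_\delta$. Smallness of $\delta$ is also
needed: if $A=I$, $a(0)=1$, $f_\delta=f$ and $\|f\|=2c\delta$, then
$h_\delta\le c\delta$ and there is no root.

With these two necessary corrections, Theorem~\ref{T:1} contains all the
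assertions of the original theorem. It does not use the restriction $c<2$ or
the hypothesis $e^th_\delta(t)\to\infty$ of \cite{R1}. (The latter always
holds when $f_\delta\ne0$, since \eqref{e3} gives $e^ta(t)\to\infty$ and
$h_\delta/a$ is nondecreasing.) The second limit in \eqref{e5} is obtained
in \cite{R1} only under a source condition on $y$, and is left open there in
general.
\end{remark}

The argument in \cite{R1} first shows that $G_\delta(t)/h_\delta(t)\to1$. It
then quotes the convergence of Morozov's principle for variational
regularization, which is proved by weak compactness in \cite{R2}, \cite{R3},
and transfers this convergence to $u_\delta$. The proof below needs none of
these steps. It bounds the discrepancy and the error together, by a convex
inequality that survives averaging in time. The only limit in $t$ to be
computed is that of a function independent of $\delta$.

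Several ingredients come from earlier work. The cancellation of $\delta^2$
against the squared discrepancy is the classical device in Morozov's
principle \cite{M}. Joint bounds for the residual and the error of
variational regularization are standard under a source condition (see, e.g.,
\cite[Section 3]{LR}). Lemma~\ref{L:1} is an elementary bound of this kind
without a source condition, and we claim no novelty for it. L'Hospital's rule
is applied to exponential averages in \cite{R1}. Indratno and Ramm
\cite[Section 2]{IR} treat a discrete analog of \eqref{e4} with the larger
threshold $C\delta^\gamma$, $0<\gamma<1$. They show that the discrete
$G_\delta$ first rises and then falls, and they estimate it directly,
separately from the error. These comparisons refer to the arXiv texts; we
have not compared our proof with the exposition in the monograph \cite{R4}.

Section~\ref{S:2} contains the proof of Theorem~\ref{T:1}. It ends with
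Theorem~\ref{T:2}, on the second principle of \cite{R1}, and with the
extension of both theorems to closed, densely defined operators.

\section{Proofs.}\label{S:2}
Write $h$ and $G$ for the functions in \eqref{e4} with $f$ in place of
$f_\delta$. They are positive for $t>0$ because $f\neq0$. For $\lambda\ge0$
the number $a/(a+\lambda)$ lies in $(0,1]$ and is nondecreasing in $a$.
Hence, by the spectral theorem for $Q$, the continuous function $h_\delta$
is nonincreasing, $\|aQ_a^{-1}\|\le1$, and
\be\label{e6}
 h_\delta\ge h-\delta,\qquad G_\delta\ge G-\delta .
\ee
If $E_\lambda$ is the resolution of the identity of $T$, then
\be\label{e7}
 \omega(a):=a(T_a^{-1}y,y)=\int_{[0,\infty)}\frac{a\,d(E_\lambda y,y)}{a+\lambda}
 \to0\qquad\hbox{as }a\to0,
\ee
by dominated convergence, since $y\perp N(A)=N(T)$.

\begin{lemma}\label{L:1}
For every number $a>0$,
\be\label{e8}
 \|aQ_a^{-1}f_\delta\|^2+a\|T_a^{-1}A^*f_\delta-y\|^2\le\delta^2+a\,\omega(a).
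\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:1}]
Put $v:=Q_a^{-1}(f_\delta-f)$ and $b:=aT_a^{-1}y$. Since $f=Ay$,
$Q_a^{-1}A=AT_a^{-1}$ and $T_a^{-1}A^*=A^*Q_a^{-1}$, we have
\be\label{e9}
 aQ_a^{-1}f_\delta=av+Ab,\qquad T_a^{-1}A^*f_\delta-y=A^*v-b .
\ee
When the squares are expanded, the cross terms
$\pm2a\operatorname{Re}(v,Ab)$ cancel:
\[
 \|av+Ab\|^2+a\|A^*v-b\|^2=(Q_av,av)+(T_ab,b).
\]
The first term on the right is at most $\delta^2$, because
$\|Q_av\|\le\delta$ and $\|av\|\le\delta$. The second equals $a\,\omega(a)$.
\end{proof}

\begin{lemma}\label{L:2}
Let \eqref{e3} hold. There is a function $\ve(t)$, independent of $\delta$
and $f_\delta$, such that $\ve(t)\to0$ as $t\to\infty$ and
\be\label{e10}
 G_\delta(t)^2+a(t)\|u_\delta(t)-y\|^2\le\delta^2+a(t)\ve(t),\qquad t\ge0 .
\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:2}]
Put $w_\delta(s):=T_{a(s)}^{-1}A^*f_\delta$. Solving \eqref{e2} gives
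\[
 u_\delta(t)-y=e^{-t}(u_0-y)+\int_0^te^{-(t-s)}(w_\delta(s)-y)\,ds .
\]
The weights $e^{-t}$ and $e^{-(t-s)}ds$ have total mass one, so Jensen's
inequality yields
\begin{align}
 \|u_\delta(t)-y\|^2&\le e^{-t}\|u_0-y\|^2
   +\int_0^te^{-(t-s)}\|w_\delta(s)-y\|^2ds,\label{e11}\\
 G_\delta(t)^2&\le\int_0^te^{-(t-s)}h_\delta(s)^2ds.\label{e12}
\end{align}
Multiply \eqref{e11} by $a(t)$ and add \eqref{e12}. Under the integral sign,
use $a(t)\le a(s)$ and then \eqref{e8} with $a=a(s)$. The result is
\eqref{e10} with
\[
 \ve(t):=e^{-t}\|u_0-y\|^2+\frac{\int_0^te^sa(s)\,\omega(a(s))\,ds}{e^ta(t)} .
\]
The denominator tends to infinity, since its logarithmic derivative
$1+\dot a/a$ tends to $1$. By L'Hospital's rule and \eqref{e7},
\[
 \lim_{t\to\infty}\ve(t)
 =\lim_{t\to\infty}\frac{\omega(a(t))}{1+\dot a(t)/a(t)}=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:1}]
The roots of \eqref{e4} are the zeros of $F(t):=e^t(G_\delta(t)-c\delta)$,
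and
\[
 \dot F(t)=e^t(h_\delta(t)-c\delta).
\]
As $h_\delta$ is nonincreasing, $\dot F$ is positive, zero and negative on
three consecutive intervals, some of which may be empty.

Fix $\tau>0$ and let $0<\delta<G(\tau)/(c+1)$. Then $F(0)=-c\delta<0$,
$F(\tau)>0$ by \eqref{e6}, and $F(t)<0$ for large $t$ by \eqref{e10} and
$c>1$. So $F$ has exactly two zeros $t'_\delta<\tau<t_\delta$, with
$\dot F(t'_\delta)>0>\dot F(t_\delta)$. At a zero of $F$ one has
$\dot F=e^t\dot G_\delta$, so $t_\delta$ is the only root with
$\dot G_\delta<0$. Since $\tau$ is arbitrary, $t'_\delta\to0$ and
$t_\delta\to\infty$ as $\delta\to0$.

Now put $t=t_\delta$ in \eqref{e10} and divide by $a(t_\delta)$:
\[
 \|u_\delta(t_\delta)-y\|^2+(c^2-1)\frac{\delta^2}{a(t_\delta)}
 \le\ve(t_\delta)\to0 .
\]
Both limits in \eqref{e5} follow.
\end{proof}

Theorem 2 of \cite{R1} concerns the rule $h_\delta(t)=c\delta$, under
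\eqref{e3} and the further condition $\dot a/a^2\to0$. Lemma~\ref{L:1} shows
that neither condition on $\dot a$ is needed for this rule.

\begin{theorem}\label{T:2}
Let $a(t)>0$ be continuous, $a(t)\searrow0$, $f\ne0$ and $c>1$. For all
sufficiently small $\delta>0$, the equation $h_\delta(t)=c\delta$ has a root.
For any choice $\theta_\delta$ of such a root, $\theta_\delta\to\infty$ and
$\|u_\delta(\theta_\delta)-y\|\to0$ as $\delta\to0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:2}]
Relations \eqref{e6}--\eqref{e8} and \eqref{e11} were derived without using
$\dot a$. Fix $\tau>0$ and let $0<\delta<h(\tau)/(c+1)$. Then
$h_\delta(\tau)>c\delta$ by \eqref{e6}, while $h_\delta(t)<c\delta$ for large
$t$ by \eqref{e8}. Hence a root exists and every root exceeds $\tau$, so
$\theta_\delta\to\infty$.

For $s\le\theta_\delta$ we have $h_\delta(s)\ge\delta$, and \eqref{e8} gives
$\|w_\delta(s)-y\|^2\le\omega(a(s))$. By \eqref{e11},
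\[
 \|u_\delta(t)-y\|^2\le e^{-t}\|u_0-y\|^2+e^{-t}\int_0^te^s\omega(a(s))\,ds,
 \qquad t\le\theta_\delta .
\]
The right side does not depend on $\delta$, and it tends to zero as
$t\to\infty$ by L'Hospital's rule and \eqref{e7}. Take $t=\theta_\delta$.
\end{proof}

\begin{remark}\label{R:2}
Both theorems hold for a closed, densely defined $A$, if $T_a^{-1}A^*$ is
read as $A^*Q_a^{-1}$, as in \cite{R3}. In this case $T$ and $Q$ are
nonnegative and selfadjoint by von Neumann's theorem. The operator
$A^*Q_a^{-1}$ is bounded, because
$\|A^*x\|^2\le(Q_ax,x)\le\|Q_ax\|^2/a$ for $x\in D(Q)$, and it is continuous
in $a$ by the resolvent identity. Only \eqref{e9} needs a new check. For
$b=aT_a^{-1}y$ one has $Tb=a(y-b)\in D(A)$. Thus $Ab\in D(Q)$ and
$Q_aAb=af$. It follows that $aQ_a^{-1}f=Ab$ and $A^*Q_a^{-1}f=Tb/a=y-b$,
which gives \eqref{e9}. The rest of the proofs is unchanged.
\end{remark}

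\end{document}
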